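# A Short Convergence Proof for Accelerated Error Feedback with One Compressed Uplink

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressing worker messages lowers the cost of distributed optimization, but the resulting errors are hard to control under Nesterov acceleration. The recent method EC-NAG controls them with one compressed message per worker per round. It converges at rate $\mathcal O(1/T^2)$ with exact gradients and $\mathcal O(1/\sqrt T)$ with stochastic gradients. We give a short, self-contained proof of its convergence theorem, with the same assumptions, parameters and finite-horizon bound. Completing one square shows that compression enters the Nesterov potential only through a single norm of the whole error trajectory. In that norm the feedback loop has gain below one, so the triangle inequality bounds the error. The proof needs no free parameters and no computation of a stability region.

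## 1 Introduction

When training data are spread over many machines, sending gradients can cost more than computing them. In the usual model, a server and $n$ workers solve

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where only worker $i$ can query $f_i$, and messages to the server are compressed.

Error feedback makes biased compressors usable by carrying each compression error into later messages (Seide et al., 2014; Stich et al., 2018). EF21 handles heterogeneous data by compressing gradient differences (Richtárik et al., 2021). EControl adds a feedback gain that accommodates stochastic gradients (Gao et al., 2024). ADEF attains acceleration for smooth convex objectives with two compressed messages per round (Gao et al., 2026a).

Our starting point is the work of Anonymous (2027), called *the original paper* below, whose method EC-NAG needs only one message. Its convergence proof, the only one we know of, occupies its Eqs. (70)–(151). That proof introduces five Young parameters and an auxiliary sequence of time-varying weights. It then couples two recursions for squared errors, solves two scalar minimization problems, and determines a stability region. Finally, it bounds the resulting coefficients through several polynomial inequalities.

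Two observations make these steps unnecessary. First, the interaction between the gradient and the compression error is absorbed by completing a square. What remains is a squared norm of the error trajectory, weighted by the Nesterov weights alone. Second, the feedback equations are linear relations between trajectories, and a one-round delay has operator norm at most slightly above one. We can therefore take norms of the equations directly. Stability becomes the single inequality $\sqrt{1-\delta}\,(1+2.2\gamma)<1$ between the compression parameter $\delta$ and the gain $\gamma$.

Several ingredients are inherited, and we rederive each one that we use.

- Virtual iterates go back to Mania et al. (2017) and Stich et al. (2018).
- Their use in the accelerated potential, and the absorption of gradient differences by Bregman terms, come from Gao et al. (2026a) and the original paper.
- The algebraic identities (6) and (20) are from the original paper.
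- Gao et al. (2026b, Lemma 4.1) bound the summed errors of EControl by summed gradient differences. This is an unweighted counterpart of our Lemma 2.
- Bounding trajectory norms around a feedback loop is the small-gain argument of control theory (Zames, 1966). Nedić et al. (2017) applied it to gradient tracking.

Section 2 recalls the method, Section 3 states the theorem, and Section 4 concludes. Appendix A contains the proof. Appendix B gives two extensions that the theorem does not need.

## 2 Error Feedback for NAG

Fix a gain $\gamma\in(0,1]$, positive weights $a_t$, and $A_0>0$. Put $A_{t+1}=A_t+a_{t+1}$ and $\rho_t=a_t/a_{t+1}$. Quantities with a negative time index are zero. Dropping the superscript $i$ from a worker's vector denotes the average over workers.

In round $t\ge0$ of EC-NAG, worker $i$ draws a stochastic gradient $g_t^i$ at $x_t$ and computes

$$u_t^i=g_t^i-g_{t-1}^i+\rho_{t-1}e_{t-2}^i-(\gamma+\rho_t)e_{t-1}^i,\tag{2}$$

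$$q_t^i=\mathcal C(u_t^i),\qquad r_t^i=q_t^i-u_t^i,\qquad e_t^i=(1-\gamma)e_{t-1}^i+r_t^i.\tag{3}$$

The server starts from $x_0,y_0\in\mathbb R^d$. On receiving the messages $q_t^i$, it takes a step of Nesterov's accelerated gradient method (NAG):

$$\hat g_t=\hat g_{t-1}+q_t,\qquad y_{t+1}=x_t-\eta_t\hat g_t,\qquad x_{t+1}=y_{t+1}+\beta_t(y_{t+1}-y_t),\tag{4}$$

where

$$\eta_t=\frac{a_{t+1}^2}{A_{t+1}},\qquad \beta_t=\frac{a_{t+2}A_t}{a_{t+1}A_{t+2}}.\tag{5}$$

The value of $a_0$ is immaterial, since it only multiplies zero vectors. *Exact initialization* means that the first message is uncompressed, so that $r_0^i=0$.

By (2) and (3),

$$q_t=(g_t+e_t-\rho_te_{t-1})-(g_{t-1}+e_{t-1}-\rho_{t-1}e_{t-2}).$$

Summing over rounds gives

$$\hat g_t=g_t+e_t-\rho_te_{t-1}.\tag{6}$$

## 3 Theoretical Convergence Results

Write $\beta_f(x,y)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. The assumptions are those of the original paper.

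**(A1)** *Objective.* The function $f$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $f^*$ at $x^*$. In particular, $0\le\beta_f(x,y)\le\frac L2\|x-y\|^2$.

**(A2)** *Average smoothness.* For all $x,y$,

$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2\ell\,\beta_f(x,y).\tag{7}$$

**(A3)** *Stochastic gradients.* Given the earlier rounds, the noises $\zeta_t^i=g_t^i-\nabla f_i(x_t)$ are independent across workers, with mean zero and second moment at most $\sigma^2/b$. Hence $\mathbb E\|\zeta_t\|^2\le\sigma^2/(nb)$.

**(A4)** *Compressor.* Each call uses fresh randomness, and $\mathbb E\|\mathcal C(u)-u\|^2\le(1-\delta)\|u\|^2$ for all $u$, where $\delta\in(0,1]$.

Let $F_t=\mathbb E f(y_t)-f^*$, and let $D>0$ bound the initial distance to $x^*$. For the usual start $x_0=y_0$, this means $D\ge\|x_0-x^*\|$. In general, $D$ bounds the distances to $x^*$ from $y_0$ and from $v_0=(A_1x_0-A_0y_0)/a_1$. Abbreviate

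$$\kappa=\frac{1-\delta}{\gamma^2\delta^2},\qquad M_0=32L+731\kappa\ell,\qquad V=\frac{\sigma}{\sqrt b}\sqrt{\frac5n+357\kappa}.$$

**Theorem 1** (Anonymous, 2027, Theorem 1). *Assume (A1)–(A4) and exact initialization. Given $0<\gamma\le\delta/8$ and a horizon $T\ge1$, run EC-NAG with*

$$c=\frac{10}\gamma,\qquad a_t=\frac{t+c}M,\qquad A_0=\frac{c^2}{2M},\qquad M=\max\Big\{M_0,\frac{VT^{3/2}}D\Big\}.\tag{8}$$

*Then*

$$F_T\le\frac{c^2F_0+M_0D^2}{T^2}+\frac{2VD}{\sqrt T}.\tag{9}$$

*In particular, $F_T\le\varepsilon$ is achieved with*

$$T=\mathcal O\left(\frac D{\gamma\sqrt\varepsilon}\sqrt{L+\frac{(1-\delta)\ell}{\delta^2}}+\frac{\sigma^2D^2}{b\varepsilon^2}\Big(\frac1n+\frac{1-\delta}{\gamma^2\delta^2}\Big)\right).\tag{10}$$

Inequality (9) is the explicit estimate behind the original theorem, namely its Eq. (150) under exact initialization. It uses only $D\ge\|v_0-x^*\|$. The constants $32$, $731$, $5$ and $357$ are kept to match the original statement. Our proof allows $12$, $450$, $2$ and $300$ in their place.

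The proof has three parts. Lemma 1 bounds the optimization error by the norm of the error trajectory, with a sum of Bregman divergences to spare. Lemma 2 bounds that norm by the norm of the gradient differences. Assumption (A2) then bounds the gradient differences by the spare divergences and the noise.

## 4 Conclusion and Future Directions

The guarantee for EC-NAG follows from one completed square and one loop-gain estimate, both expressed in the same trajectory norm. The argument covers every parameter choice in the original theorem. We have not tried to recover the larger stability region described in the original appendix, which is not part of that theorem.

At $\gamma=\delta/8$, the deterministic term in (10) scales as $\delta^{-2}$. Lemma 2 locates the two factors: $1/\gamma$ comes from the error memory, and $1/\delta$ from closing the loop. It would be interesting to know whether either can be avoided.

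## References

Anonymous. Error feedback for accelerated distributed optimization with single compressed uplink. Under review at *ICLR*, 2027.

Y. Gao, R. Islamov, and S. U. Stich. EControl: Fast distributed optimization with compression and error control. In *ICLR*, 2024.

Y. Gao, A. Rodomanov, J. Rack, and S. U. Stich. Accelerated distributed optimization with compression and error feedback. In *AISTATS*, 2026a. Numbering follows arXiv:2503.08427.

Y. Gao, A. Rodomanov, J. Rack, and S. U. Stich. Composite optimization with error feedback: the dual averaging approach. In *ICLR*, 2026b. Numbering follows arXiv:2510.03507.

H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM Journal on Optimization*, 27(4), 2017.

A. Nedić, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4), 2017.

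Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

P. Richtárik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. In *NeurIPS*, 2021.

F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In *Interspeech*, 2014.

S. U. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. In *NeurIPS*, 2018.

G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 11(2), 1966.

## A Convergence Analysis for EC-NAG

Throughout, $0<\gamma\le\delta/8$, and $c,a_t,A_0$ are as in (8), with $M>0$ left free until the last step. By (A1) and (A2), each $\nabla f_i$ is Lipschitz. Induction with (A3) and (A4) then shows that all vectors in the algorithm have finite second moments, so every expectation below is finite.

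Set $\theta=1+\gamma/10\le81/80$. Since $A_t=\big((t+c)^2+t\big)/(2M)$ and $a_{t+1}/a_t\le1+1/c=\theta$, we have

$$a_t^2\le\frac{2A_t}M,\qquad a_{t+1}^2\le\frac{3A_t}M,\qquad \eta_t\le\frac2M.\tag{11}$$

A *trajectory* is a family $\mathbf w=(w_t^i)$ of square-integrable random vectors, indexed by $0\le t<T$ and $1\le i\le n$. Its weighted $L^2$ norm is given by

$$\|\mathbf w\|_a^2=\sum_{t=0}^{T-1}\frac{a_{t+1}^2}n\sum_{i=1}^n\mathbb E\|w_t^i\|^2.\tag{12}$$

Define the delays $(S\mathbf w)_t^i=w_{t-1}^i$ and $(P\mathbf w)_t^i=\rho_tw_{t-1}^i$. Because $a_{t+1}\le\theta a_t$ and $a_{t+1}\rho_t=a_t$,

$$\|S\mathbf w\|_a\le\theta\|\mathbf w\|_a,\qquad\|P\mathbf w\|_a\le\|\mathbf w\|_a.\tag{13}$$

### A.1 Analysis of inexact NAG

Put

$$B_t=A_t\beta_f(x_t,y_t)+A_{t+1}\beta_f(x_t,y_{t+1}),\qquad B=\sum_{t=0}^{T-1}\mathbb EB_t,\qquad W=\sum_{t=0}^{T-1}a_{t+1}^2.$$

**Lemma 1** (Potential bound). *If $M\ge12L$, then*

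$$A_TF_T+B\le A_0F_0+\frac{D^2}2+\frac{\sigma^2}{nb}W+\|\mathbf e\|_a^2.\tag{14}$$

*Proof.* In round $t$, write $a=a_{t+1}$ and $p=\nabla f(x_t)$.

**Step 1: The virtual sequence.** Define $v_t=(A_{t+1}x_t-A_ty_t)/a_{t+1}$. The extrapolation step and then the gradient step in (4) give

$$v_{t+1}=y_{t+1}+\frac{A_{t+2}}{a_{t+2}}(x_{t+1}-y_{t+1})=\frac{A_{t+1}y_{t+1}-A_ty_t}{a}=v_t-a\hat g_t.\tag{15}$$

By (6), the sequence $z_t=v_t+a_te_{t-1}$ therefore satisfies

$$z_0=v_0,\qquad z_{t+1}=z_t-ag_t,\qquad v_{t+1}=z_t-a(g_t+e_t).\tag{16}$$

**Step 2: The change in the potential.** Let $\Phi_t=A_t(f(y_t)-f^*)+\frac12\|z_t-x^*\|^2$. Add the relations

$$\begin{aligned}
f(x_t)-f(y_t)&=\langle p,x_t-y_t\rangle-\beta_f(x_t,y_t),\\
f(x_t)-f^*&\le\langle p,x_t-x^*\rangle,\\
f(y_{t+1})-f(x_t)&=\langle p,y_{t+1}-x_t\rangle+\beta_f(x_t,y_{t+1})
\end{aligned}$$

with weights $A_t$, $a$ and $A_{t+1}$. Using (15), we obtain

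$$A_{t+1}(f(y_{t+1})-f^*)-A_t(f(y_t)-f^*)+B_t\le a\langle p,v_{t+1}-x^*\rangle+2A_{t+1}\beta_f(x_t,y_{t+1}).$$

By (A1), the last term is at most $LA_{t+1}\eta_t^2\|\hat g_t\|^2=L\eta_ta^2\|\hat g_t\|^2$. Now add

$$\tfrac12\|z_{t+1}-x^*\|^2-\tfrac12\|z_t-x^*\|^2=-a\langle g_t,z_t-x^*\rangle+\tfrac12a^2\|g_t\|^2,$$

and substitute for $v_{t+1}$ from (16). This yields

$$\begin{gathered}
\Phi_{t+1}-\Phi_t+B_t\le-a\langle\zeta_t,z_t-x^*\rangle+a^2R_t,\\
R_t:=\tfrac12\|g_t\|^2-\langle p,g_t+e_t\rangle+L\eta_t\|\hat g_t\|^2.
\end{gathered}\tag{17}$$

**Step 3: Completing the square.** Since $g_t=p+\zeta_t$,

$$\tfrac12\|g_t\|^2-\langle p,g_t+e_t\rangle=\tfrac12\|\zeta_t\|^2+\tfrac12\|e_t\|^2-\tfrac12\|p+e_t\|^2.$$

By (6), $\hat g_t=(p+e_t)+\zeta_t-\rho_te_{t-1}$. By (11), $L\eta_t\le1/6$. Hence

$$L\eta_t\|\hat g_t\|^2\le\tfrac12\|p+e_t\|^2+\tfrac12\|\zeta_t\|^2+\tfrac12\|\rho_te_{t-1}\|^2.$$

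Adding the last two displays cancels the gradient:

$$R_t\le\|\zeta_t\|^2+\tfrac12\|e_t\|^2+\tfrac12\|\rho_te_{t-1}\|^2.\tag{18}$$

The term $\langle\zeta_t,z_t-x^*\rangle$ has mean zero, because $z_t$ is determined by the earlier rounds. Take expectations in (17) and sum over $t<T$. The first term of (18) contributes at most $\sigma^2W/(nb)$. By Jensen's inequality over workers and (13), the other two contribute at most $\frac12\|\mathbf e\|_a^2+\frac12\|P\mathbf e\|_a^2\le\|\mathbf e\|_a^2$. Finally, $\mathbb E\Phi_T\ge A_TF_T$ and $\Phi_0\le A_0F_0+D^2/2$. ∎

### A.2 Analysis of the feedback loop and proof of Theorem 1

Let $\boldsymbol\Delta$ and $\mathbf u$ be the trajectories with entries $\Delta_t^i=g_t^i-g_{t-1}^i$ and $u_t^i$ for $t\ge1$, and with entries zero at $t=0$.

**Lemma 2** (Gain of the feedback loop). *Under exact initialization, $\|\mathbf e\|_a\le5\sqrt\kappa\,\|\boldsymbol\Delta\|_a$.*

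*Proof.* **Step 1: From residuals to errors.** Equation (3) reads $\mathbf e=(1-\gamma)S\mathbf e+\mathbf r$. Since $(1-\gamma)\theta\le1-9\gamma/10$, taking norms gives

$$\|\mathbf e\|_a\le\frac{10}{9\gamma}\|\mathbf r\|_a.\tag{19}$$

**Step 2: From residuals to compressor inputs.** For $t\ge1$, substitute $e_{t-1}^i=(1-\gamma)e_{t-2}^i+r_{t-1}^i$ into (2):

$$u_t^i=\Delta_t^i-(\rho_t+\gamma)r_{t-1}^i+\lambda_te_{t-2}^i,\qquad\lambda_t:=\rho_{t-1}-(1-\gamma)(\gamma+\rho_t).\tag{20}$$

Since $\rho_t=1-1/(t+c+1)$ and $1/(t+c)\le\gamma/10$,

$$\lambda_t=\gamma^2-\frac\gamma{t+c+1}-\frac1{(t+c)(t+c+1)}\in[0,\gamma^2].$$

Take norms in (20), and use (13), (19) and $\theta\le81/80$:

$$\begin{aligned}
\|\mathbf u\|_a&\le\|\boldsymbol\Delta\|_a+\|P\mathbf r\|_a+\gamma\|S\mathbf r\|_a+\gamma^2\|S^2\mathbf e\|_a\\
&\le\|\boldsymbol\Delta\|_a+\big(1+\gamma\theta+\tfrac{10}9\gamma\theta^2\big)\|\mathbf r\|_a\\
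&\le\|\boldsymbol\Delta\|_a+(1+2.2\gamma)\|\mathbf r\|_a.
\end{aligned}$$

**Step 3: Closing the loop.** Put $\mu=9\delta/40$. Because $\gamma\le\delta/8$,

$$\sqrt{1-\delta}\,(1+2.2\gamma)\le\big(1-\tfrac\delta2\big)\big(1+\tfrac{11\delta}{40}\big)\le1-\mu.$$

Therefore

$$\sqrt{1-\delta}\,\|\mathbf u\|_a\le\sqrt{1-\delta}\,\|\boldsymbol\Delta\|_a+(1-\mu)\|\mathbf r\|_a.\tag{21}$$

By (A4) and $r_0^i=0$, the left side is at least $\|\mathbf r\|_a$. Hence $\|\mathbf r\|_a\le\sqrt{1-\delta}\,\|\boldsymbol\Delta\|_a/\mu$. Insert this into (19), and note that $\frac{10}9\cdot\frac{40}9<5$. ∎

*Proof of Theorem 1.* **Step 1: Absorbing the gradient differences.** For $t\ge1$,

$$\Delta_t^i=\big[\nabla f_i(x_t)-\nabla f_i(y_t)\big]-\big[\nabla f_i(x_{t-1})-\nabla f_i(y_t)\big]+\big[\zeta_t^i-\zeta_{t-1}^i\big].$$

By (A3), the two noises are orthogonal in $L^2$, so the last bracket has second moment at most $2\sigma^2/b$. The squared norm of the sum is at most three times the sum of the squared norms. With (7), this gives

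$$\frac1n\sum_{i=1}^n\mathbb E\|\Delta_t^i\|^2\le6\ell\,\mathbb E\big[\beta_f(x_t,y_t)+\beta_f(x_{t-1},y_t)\big]+\frac{6\sigma^2}b.$$

Both divergences occur in $B$ with weight $A_t$, the first in $B_t$ and the second in $B_{t-1}$. Multiply by $a_{t+1}^2$, sum over $1\le t<T$, and use (11) and Lemma 2:

$$\|\mathbf e\|_a^2\le25\kappa\|\boldsymbol\Delta\|_a^2\le\frac{450\kappa\ell}MB+\frac{150\kappa\sigma^2}bW.\tag{22}$$

Suppose that $M\ge\max\{12L,450\kappa\ell\}$. When (22) is inserted into (14), the term in $B$ is absorbed by the left side. Divide by $A_T\ge(T+c)^2/(2M)$, and use $W\le Ta_T^2\le2TA_T/M$:

$$F_T\le\frac{c^2F_0+MD^2}{(T+c)^2}+\frac{T\sigma^2}{Mb}\Big(\frac2n+300\kappa\Big).\tag{23}$$

**Step 2: Substituting the parameters.** The value of $M$ in (8) meets the condition for (23). The last term of (23) is at most $TV^2/M\le VD/\sqrt T$. Using $M\le M_0+VT^{3/2}/D$ in the first term proves (9).

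Finally, $F_0\le LD^2/2$ and $\gamma\le1$, so

$$c^2F_0+M_0D^2\le\frac{731D^2}{\gamma^2}\Big(L+\frac{(1-\delta)\ell}{\delta^2}\Big).$$

Each term of (9) is therefore at most $\varepsilon/2$ once

$$T\ge\frac{39D}{\gamma\sqrt\varepsilon}\sqrt{L+\frac{(1-\delta)\ell}{\delta^2}}+\frac{16V^2D^2}{\varepsilon^2}.$$

This is (10). ∎

## B Extensions

### B.1 Inexact initialization

The original appendix also allows $E_0^2:=\frac1n\sum_i\mathbb E\|r_0^i\|^2>0$. Our proof used exact initialization only after (21). In general, (A4), (21) and convexity of the square give

$$\|\mathbf r\|_a^2\le a_1^2E_0^2+(1-\delta)\|\mathbf u\|_a^2\le a_1^2E_0^2+\frac{1-\delta}\mu\|\boldsymbol\Delta\|_a^2+(1-\mu)\|\mathbf r\|_a^2.$$

With (19), this yields

$$\|\mathbf e\|_a^2\le25\kappa\|\boldsymbol\Delta\|_a^2+\frac{6a_1^2E_0^2}{\gamma^2\delta}.$$

Thus (23) holds with the additional term $12(1+c)^2E_0^2/(\gamma^2\delta MT^2)$. The original tuning is $M=\max\{M_0,T\sqrt Q/D\}$, where $Q=27(1+c)^2E_0^2/(\gamma^2\delta T^2)+TV^2$. It gives

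$$F_T\le\frac{c^2F_0+MD^2}{T^2}+\frac QM\le\frac{c^2F_0+M_0D^2}{T^2}+\frac{2D\sqrt Q}T,$$

which is Eq. (150) of the original paper in full.

### B.2 Worker averaging in the leading term

In (10), compression contributes to the $\varepsilon^{-2}$ term without a factor $1/n$. A different choice of $M$ moves this contribution to lower order. As in Gao et al. (2026a, Theorem 4.2), we reduce the weight on the error when the steps are small.

Assume exact initialization and $M\ge\max\{16L,450\kappa\ell\}$. Step 2 of Lemma 1 discarded $a\beta_f(x_t,x^*)$. Every convex $L$-smooth function satisfies $\beta_f(x,y)\ge\|\nabla f(x)-\nabla f(y)\|^2/(2L)$ (Nesterov, 2018, Theorem 2.1.5). So $R_t$ in (17) may be replaced by

$$R_t'=\tfrac12\|\zeta_t\|^2-\tfrac12\|p\|^2-\langle p,e_t\rangle-\frac{\|p\|^2}{2La}+L\eta_t\|\hat g_t\|^2.$$

The third and fourth terms sum to at most $La_T\|e_t\|^2/2$. By (6) and (11), the last term is at most

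$$\frac{8L}M\big(\|p\|^2+\|\zeta_t\|^2+\|e_t\|^2+\|\rho_te_{t-1}\|^2\big).$$

Since $a_T\ge80/M$, we have $8L/M\le\min\{1/2,La_T/4\}$. Hence

$$R_t'\le\|\zeta_t\|^2+La_T\big(\tfrac34\|e_t\|^2+\tfrac14\|\rho_te_{t-1}\|^2\big).$$

Together with Lemma 1, this shows that (14) holds with $\min\{1,La_T\}\|\mathbf e\|_a^2$ as its last term. Writing $\tau=T+c$ and applying (22) as before, we get

$$F_T\le\frac{c^2F_0+MD^2}{\tau^2}+\frac{2\tau\sigma^2}{nbM}+\frac{300\kappa L\sigma^2\tau^2}{bM^2}.$$

Choose

$$M=\max\Big\{16L,\ 450\kappa\ell,\ \frac{\sigma\tau^{3/2}}{D\sqrt{nb}},\ \Big(\frac{\kappa L\sigma^2\tau^4}{bD^2}\Big)^{1/3}\Big\}.$$

Then

$$F_T=\mathcal O\left(\frac{D^2(L/\gamma^2+\kappa\ell)}{T^2}+\frac{\sigma D}{\sqrt{nbT}}+\Big(\frac{\kappa L\sigma^2D^4}{bT^2}\Big)^{1/3}\right).$$

The leading term is now independent of the compressor. At $\gamma=\delta/8$, both stochastic terms match those of ADEF (Gao et al., 2026a, Theorem 5.3), while only one compressed message is sent per worker per round.
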